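# Oscillator Networks with Conserved Input and Narrow Plasticity Windows: Onset and Number of Simultaneous Firing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Picallo and Riecke reported that Kuramoto oscillators with spike-timing-dependent plasticity and a conserved sum $\hat K$ of incoming weights wire themselves into one or two loops. We ask how many loops their model can sustain when the plasticity windows are narrow at fixed network size $N$. We consider states in which each loop keeps its phases apart and different loops pass each other at non-zero speed. All links between loops then settle near one weight $\kappa$, and $m$ loops require $\hat K>(N-\lfloor N/m\rfloor)\kappa$. For $m\le N/5$ and suitable natural frequencies this threshold is sharp. For an abrupt plasticity rule whose depression window is twice as wide as its potentiation window, and for $\hat K\approx N\kappa$, large networks of identical oscillators have attractors with order $\sqrt N$ loops of different frequencies. Suitable, arbitrarily small differences in the natural frequencies raise this number to order $N$. In these states three large loops overscreen the mean field and stabilize all the others. When depression has the wider window, an unbounded number of linearly stable, evenly spaced loops of identical oscillators requires the window ratio to satisfy two explicit inequalities. Numerically, they confine it to the range from 1.94 to 2.16.

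## I. Introduction

Many collective states of coupled oscillators can be described by the order in which the oscillators fire. In neural networks such firing sequences are thought to underlie rhythmic movement and bird song. It is therefore of interest how a network maintains a sequence, and how many sequences it can run at the same time.

For weak coupling these questions can be posed for phase oscillators [1]. Uniform attractive coupling works against sequential firing: in the Kuramoto model of identical oscillators the splay states, in which the mean field vanishes, are unstable [2]. A unidirectional ring does support a stable sequence [3]. If the coupling is adaptive, however, the ring must be maintained by the activity it produces.

Spike-timing-dependent plasticity (STDP) strengthens a link whose source fires shortly before its target, and weakens it for the opposite order. On its own it favors feedforward networks led by the fastest oscillator [4,5]. Experiments indicate that neurons can also conserve their total input weight [6]. Picallo and Riecke added this constraint to the Kuramoto model with STDP [7]. Every oscillator then retains some input, and the strong links must form loops. Their simulations gave many splay states with one or two loops, and they analyzed the one-loop state for a narrow potentiation window.

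Here we determine how far the number of loops can be increased in that model, with both windows narrow at a fixed ratio. We first note that the two-loop state described in [7] cannot be stationary. Several loops can persist if they run at different frequencies. For states with separated phases within each loop and transversal passages between loops, we prove a lower bound on the overall coupling. We show that the bound is sharp when each loop can have at least five members and the natural frequencies may be chosen freely.

Our main result concerns identical oscillators. One would expect their loops to merge, since the links between loops are attractive and remain strong. Yet for the window ratio 2 used in the large-network simulations of [7], and for a cap on individual weights close to $3\hat K/N$, the number of loops in an attractor can grow like $\sqrt N$. For evenly spaced loops this order is optimal. If depression has the wider window, their number stays bounded unless the window ratio is close to 2.

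Two lines of earlier work are particularly close. Fiete *et al.* found in simulations of excitable neurons that STDP with heterosynaptic competition produces permutation matrices, and thus several closed chains [8]. Berner *et al.* constructed splay clusters with different frequencies and hierarchical sizes in adaptive phase-oscillator networks and studied their stability [9,10]. Their weights are signed and not conserved, and slow adaptation makes the weights between clusters small. In our many-loop states a small loop receives almost all of its input from the other loops, and stability requires a different mechanism.

Section II introduces the model and the states considered. In Sec. III we derive the limiting weights and the threshold for $m$ loops. Section IV treats states with many loops, and Sec. V concludes. Two longer arguments are given in the appendices.

## II. The Model

The phases $\theta_i$ and weights $K_{ij}\ge0$ of the model of [7] evolve according to

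$$\dot\theta_i=\omega_i+\frac1N\sum_{j\ne i}K_{ij}\sin x_{ij},\tag{1}$$

$$\tau\dot K_{ij}=f_{ij}-\frac{K_{ij}}{\hat K}\sum_{l\ne i}f_{il},\qquad\sum_{j\ne i}K_{ij}=\hat K.\tag{2}$$

Here $x_{ij}=\theta_j-\theta_i\in[-\pi,\pi)$ is the lead of $j$ over $i$. We write the plasticity function as

$$f_{ij}=(\alpha-K_{ij})P(x_{ij})-K_{ij}D(x_{ij}).\tag{3}$$

For $x>\psi$ one has $P=e^{-x/\tau_p}$ and $D=0$. For $x<-\psi$ one has $P=0$ and $D=e^{x/\tau_d}$. Both functions are interpolated linearly on $[-\psi,\psi]$, and we set $Q=P+D$. At a jump of $P$ or $D$ we allow any value between the one-sided limits. Our statements hold for all solutions in this (Filippov) sense.

We consider narrow windows,

$$\tau_p=\epsilon,\qquad\tau_d=\rho\epsilon,\qquad\psi=\Psi\epsilon,\qquad\epsilon\ll1.\tag{4}$$

The parameters $N,\hat K,\alpha,\rho>0$ and $\Psi\ge0$ are fixed before $\epsilon$ is taken small. All estimates are uniform for $\tau\ge\tau_0$, with any fixed $\tau_0>0$, and for natural frequencies in a bounded set. The letters $C$ and $c$ denote positive constants that do not depend on $\epsilon$, $\tau$, or time.

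If all phase differences are sampled equally, potentiation and depression balance at the weight

$$\kappa=\alpha\frac{\int P\,dx}{\int Q\,dx}=\frac{\alpha(1+\Psi)e^{-\Psi}}{(1+\Psi)e^{-\Psi}+(\rho+\Psi)e^{-\Psi/\rho}},\tag{5}$$

where the exponential tails are integrated to infinity. This is the familiar equilibrium of multiplicative STDP for uncorrelated activity [11]. For the abrupt rule $\psi=0$ it reduces to $\kappa=\alpha/(1+\rho)$.

The conservation term in (2) drops out of ratios of weights. Fix an oscillator $i$ and a set $J$ of its inputs with total weight $W=\sum_{l\in J}K_{il}>0$. Put $r_j=K_{ij}/W$, $R=\hat K/W=\sum_jr_j$, and $a=\alpha/\hat K$. With $P_j=P(x_{ij})$, and likewise for $D$ and $Q$,

$$\tau\dot r_j=aP_jR-Q_jr_j-\gamma r_j,\qquad\gamma=\frac1W\sum_{l\in J}f_{il}.\tag{6}$$

We call a solution an *$m$-loop state with margin $\eta\in(0,1)$* if the oscillators split into $m$ groups such that the following hold for all $t\ge0$.

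- **(L1)** Members of the same group satisfy $|x_{ij}|\ge\eta$.
- **(L2)** Members of different groups satisfy $|\dot x_{ij}|\ge\eta$ whenever $|x_{ij}|\le\eta$, and $x_{ij}$ has a zero in every time interval of length $1/\eta$.
- **(L3)** Every oscillator receives a weight of at least $\eta\hat K$ from its own group.

Thus each group has a fixed cyclic order and contains a closed chain of links, while different groups keep passing each other. The motion need not be periodic or quasi-periodic.

## III. Few Loops

We begin with the two-loop state of [7], which was obtained for $\alpha>\hat K$ and $\psi=0$. There one oscillator $i$ receives input both from an oscillator $l$ that leads it and from an oscillator $j$ that lags it, each by less than $\pi$. With $J=\{l\}$, Eq. (6) gives

$$\tau\frac{d}{dt}\frac{K_{ij}}{K_{il}}=-\left[D_j+\left(\frac{\alpha}{K_{il}}-1\right)P_l\right]\frac{K_{ij}}{K_{il}}.\tag{7}$$

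The link from $j$ therefore decays for as long as this arrangement lasts. The rate is exponentially small in $1/\epsilon$, so the state can appear stationary in a finite simulation.

Loops with different frequencies can persist indefinitely. Their onset is given by the following threshold.

**Result 1.** *Let $m\ge2$ and*

$$\hat K_m=\left(N-\lfloor N/m\rfloor\right)\kappa.\tag{8}$$

*(a) Let $\hat K\le\hat K_m$. For any natural frequencies and any $\eta$, there is no $m$-loop state with margin $\eta$ once $\epsilon$ is small enough.*

*(b) Let $m\le N/5$ and $\hat K_m<\hat K\le\hat K_m+\alpha-\kappa$. For an open set of natural frequencies and all small $\epsilon$, an open set of initial conditions leads to $m$-loop states with a margin independent of $\epsilon$.*

For $\alpha\ge\hat K$ the upper limit on $\hat K$ in (b) holds automatically. We prove (a) in Sec. III A and (b) in Sec. III B.

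### A. Perturbation Analysis

Assume that (L1) and (L2) hold on an interval $[0,T)$. Let $J$ consist of members of the group of $i$, and suppose that $R\le\bar R$ on that interval. For an oscillator $j$ in another group define $\tilde r_j$ by

$$\tau\dot{\tilde r}_j=Q_j\left(\frac{\kappa}{\hat K}R-\tilde r_j\right),\qquad\tilde r_j(0)=r_j(0).\tag{9}$$

We claim that for small $\epsilon$

$$|r_j-\tilde r_j|\le C\epsilon\quad\text{on }[0,T),\tag{10}$$

where $C$ depends on $\eta$ and $\bar R$ but not on $T$.

To prove this, put $\chi=(\alpha P-\kappa Q)/\hat K$ and $E(s)=\exp(-\tau^{-1}\int_s^tQ_j)$. Subtracting (9) from (6) gives

$$r_j(t)-\tilde r_j(t)=\frac1\tau\int_0^tE(s)\left[R\,\chi(x_{ij})-\gamma r_j\right]ds.\tag{11}$$

Call a maximal subinterval of $[0,t]$ on which $|x_{ij}|\le\eta$ a passage. During a passage $x_{ij}$ is monotone, with a speed between $\eta$ and $C$. All but at most two passages are complete, meaning that they traverse $[-\eta,\eta]$.

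A complete passage lasts between $c$ and 2 time units and contributes at least $c\epsilon$ to $\int Q_j\,ds$. By (L2), every interval of length $4+1/\eta$ contains one. Hence

$$E(s)\le Ce^{-c\epsilon(t-s)/\tau},\qquad\frac1\tau\int_0^tE\,ds\le\frac C\epsilon.\tag{12}$$

By (L1), $\gamma r_j=O(e^{-c/\epsilon})$. The same bound holds for $R\chi$ outside the passages. By (12) these terms contribute $O(\epsilon)$ to (11). So do the incomplete passages, since $\int|\chi|\,dx=O(\epsilon)$.

On a complete passage we use $x=x_{ij}$ as the integration variable and obtain $\int_{-\eta}^{\eta}\chi Y\,dx$ with $Y=ER/|\dot x|$. The quantities $\dot R$, $\ddot x$, and $\dot E/E$ are bounded. Therefore $Y$ and its Lipschitz constant are at most $C$ times the minimum of $E$ on the passage. By (4) and (5),

$$\int_{-\eta}^{\eta}\chi\,dx=O(e^{-c/\epsilon}),\qquad\int_{-\eta}^{\eta}|x\chi|\,dx=O(\epsilon^2).$$

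The integral over the passage is thus at most $C\epsilon^2\int E\,ds$ in absolute value. Summing over the passages and using (12) proves (10).

Now consider an $m$-loop state and an oscillator $i$ in a group of size $n$. Let $J$ contain all other members of that group. Then $R=1+\sum_{j\notin J}r_j$, and $R\le1/\eta$ by (L3).

Let $\underline R=\liminf_{t\to\infty}R$. Since $\int_0^\infty Q_j\,dt=\infty$, Eq. (9) gives $\liminf\tilde r_j\ge\kappa\underline R/\hat K$. With (10),

$$\underline R\ge1-C\epsilon+\frac{(N-n)\kappa}{\hat K}\,\underline R.\tag{13}$$

For $C\epsilon<1$ this forces $(N-n)\kappa<\hat K$. The smallest group has $n\le\lfloor N/m\rfloor$, which proves Result 1(a).

The same argument gives the reverse inequality for $\limsup R$, with $+C\epsilon$ in place of $-C\epsilon$. At late times $R$ therefore varies only by $O(\epsilon)$, and $K_{ij}=\kappa+O(\epsilon)$ for every link between groups. The threshold arises because these links take their share of $\hat K$ first.

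### B. Limiting Weights and Stability

In a group of size $n$, the weight left for internal links is $B=\hat K-(N-n)\kappa$. Potentiation falls off rapidly with the lead, which suggests that this weight fills the links from the nearest leading oscillators one after the other.

Given the groups and a cyclic order in each, we accordingly define a matrix $K^*$. Links between groups have weight $\kappa$. The link from the $p$-th oscillator ahead in the same group has weight

$$\begin{cases}\alpha,&p<k,\\ B-(k-1)\alpha,&p=k,\\ 0,&p>k,\end{cases}\qquad k=\lceil B/\alpha\rceil.\tag{14}$$

We require $B>0$ and $k<n$ in every group. Equation (1) with $K=K^*$ will be called the frozen network.

**Result 2.** *Let $\mathcal A$ be a compact, asymptotically stable set of the frozen network. Suppose that on $\mathcal A$:*

1. *the phases in each group are distinct and in the prescribed cyclic order;*
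2. *each oscillator is led by less than $\pi$ by the $k$-th member ahead of it in its group;*
3. *members of different groups have different velocities.*

*Then $\mathcal A\times\{K^*\}$ has a neighborhood $U$ with the following property. For every $\delta>0$ there is an $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and $\tau\ge\tau_0$, every solution of (1,2) starting in $U$ is an $m$-loop state with a margin independent of $\epsilon$, and*

$$\limsup_{t\to\infty}|K-K^*|\le C\epsilon,\qquad\limsup_{t\to\infty}\operatorname{dist}(\theta,\mathcal A)\le\delta.\tag{15}$$

*This remains true if the natural frequencies are changed by less than $\epsilon_0$.*

The proof is given in Appendix A. When this conclusion holds we say that the adaptive network has an $m$-loop attractor.

The frozen network has simple exact solutions. Let group $g$ have $n_g\ge3$ members with a common natural frequency $\omega^{(g)}$. Denote its weights (14) by $K_{g,p}$ and put $\Delta_g=2\pi/n_g$. The input from an evenly spaced group to any other group cancels, as in the decoupled states of [12,13]. Hence $\theta_{g,s}=\Phi_g+s\Delta_g$ is a solution when

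$$\dot\Phi_g=\Omega_g\equiv\omega^{(g)}+\frac1N\sum_pK_{g,p}\sin p\Delta_g.\tag{16}$$

These solutions fill an $m$-torus. We call it a *regular state* if $k_g<n_g/2$ for all $g$ and the $\Omega_g$ are distinct. Conditions 1–3 of Result 2 then hold.

To determine its stability, write $\theta_{g,s}=\Phi_g+s\Delta_g+v_{g,s}$ with $\sum_sv_{g,s}=0$, and define

$$z_g=\frac1{n_g}\sum_sv_{g,s}\,e^{\mathrm i(\Phi_g+s\Delta_g)}.$$

Then $\dot\Phi_g=\Omega_g+O(|v|^2)$ and, up to $O(|v|^2)$,

$$N\dot v_{g,s}=\sum_pK_{g,p}\cos(p\Delta_g)(v_{g,s+p}-v_{g,s})+\kappa\sum_{g'\ne g}n_{g'}\operatorname{Re}\left(z_{g'}e^{-\mathrm i(\Phi_g+s\Delta_g)}\right).$$

The last sum contains only the Fourier modes $q=\pm1$ in $s$. The modes $2\le q\le n_g-2$ decouple and have growth rates $\Lambda_{g,q}/N$, where

$$\Lambda_{g,q}=\sum_pK_{g,p}\cos(p\Delta_g)\left[\cos(qp\Delta_g)-1\right].\tag{17}$$

For the remaining modes we use the identity $\mathrm i\sin y+(e^{-\mathrm iy}-1)\cos y=(\cos y-1)e^{-\mathrm iy}$. It yields the autonomous system

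$$\dot z=\left[\mathrm i\operatorname{diag}(\omega^{(g)})+\frac{\kappa}{2N}M\right]z,\qquad M_{gg}=n_g\nu_g,\qquad M_{gg'}=n_{g'}\quad(g'\ne g),\tag{18}$$

with

$$\nu_g=\frac2{\kappa n_g}\sum_pK_{g,p}(\cos p\Delta_g-1)e^{-\mathrm ip\Delta_g}.\tag{19}$$

We call a matrix stable if all its eigenvalues have negative real part. We call a regular state *linearly stable* if all $\Lambda_{g,q}$ are negative and the matrix in (18) is stable. The neglected terms are quadratic uniformly in the $\Phi_g$, so the torus is then asymptotically stable in the frozen network. By Result 2, every linearly stable regular state gives an attractor of the adaptive network.

To prove Result 1(b), choose groups of sizes $\lfloor N/m\rfloor$ or $\lfloor N/m\rfloor+1$. The assumptions give $0<B\le\alpha$ in each group, so $k_g=1$. Since $n_g\ge5$, we have $\cos\Delta_g>0$, and hence $\Lambda_{g,q}<0$ and $\operatorname{Re}\nu_g<0$.

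Take $\omega^{(g)}=g\Gamma$ with $\Gamma$ large. The $\Omega_g$ are then distinct, and the eigenvalues of the matrix in (18) differ from its diagonal entries by $O(1/\Gamma)$. The state is therefore linearly stable, and Result 2 completes the proof.

## IV. Many Loops

The preceding construction separates the loops by large frequency differences. We now turn to identical oscillators, for which the attraction between loops cannot be removed in this way. Assume $\kappa<\alpha/2$, which for $\psi=0$ means $\tau_d>\tau_p$, and define

$$\ell=\frac{2\pi\kappa}{\alpha}\in(0,\pi),$$

$$\nu=\frac2\ell\int_0^\ell(\cos y-1)e^{-\mathrm iy}\,dy=1-\frac{\sin\ell\,(2-\cos\ell)}{\ell}+\mathrm i\,\frac{(1-\cos\ell)^2}{\ell}.\tag{20}$$

**Result 3.** *Fix $\alpha$ and $\kappa<\alpha/2$.*

*(a) Suppose that*

$$\operatorname{Re}\nu<0\qquad\text{and}\qquad|\nu|>1.\tag{21}$$

*There is a $c>0$ such that, for all large $N$ and $|\hat K-N\kappa|\le\kappa$, identical oscillators have a linearly stable regular state with at least $c\sqrt N$ loops. For suitable natural frequencies with arbitrarily small spread there is one with at least $cN$ loops. Both give attractors of the adaptive network when $\epsilon$ is small enough.*

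*(b) Suppose that $\operatorname{Re}\nu>0$ or $|\nu|<1$. Then the number of loops in a linearly stable regular state of identical oscillators is bounded independently of $N$ and $\hat K$.*

For $\psi=0$ and $\tau_d=2\tau_p$ one has $\ell=2\pi/3$ and

$$\nu=1-\frac{15\sqrt3}{8\pi}+\frac{27}{8\pi}\,\mathrm i.\tag{22}$$

Both inequalities (21) hold, because $8\pi<15\sqrt3<27$. Numerical evaluation of (20) shows that they hold for $1.990<\ell<2.139$, with rounded endpoints. For $\psi=0$ this corresponds to

$$1.937<\tau_d/\tau_p<2.158.\tag{23}$$

The first inequality in (21) is the stability condition for a single large ring. It has the same threshold as the twisted state of Wiley, Strogatz, and Girvan [14]. The second arises from the interaction between loops.

Both orders of growth in (a) are optimal. In a regular state of identical oscillators, groups of equal size would have equal frequencies. The sizes must therefore be distinct, which gives $m<\sqrt{2N}$. Any $m$-loop state has $m\le N/2$ by (L3). The coupling $\hat K\approx N\kappa$ is also asymptotically minimal, since $\hat K_m\ge(1-1/m)N\kappa$.

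### A. Screening by Large Loops

We prove (a) here and (b) in Appendix B. In both arguments the constants depend only on $\alpha$ and $\kappa$.

Write $\hat K=(N+h)\kappa$, so that $B=(n_g+h)\kappa$ in group $g$. Then $|k_g\Delta_g-\ell|\le C(1+|h|)/n_g$, and (19) is a Riemann sum for (20). With $b_g=\nu_g-1$ and $b=\nu-1$, any group with $B>0$ and $k_g<n_g/2$ satisfies

$$n_g|b_g-b|\le C(1+|h|).\tag{24}$$

Moreover,

$$-2<\operatorname{Re}b=-\frac{\sin\ell\,(2-\cos\ell)}{\ell}<0.\tag{25}$$

The lower bound follows from $\sin\ell<\ell$ when $\ell\le\pi/2$, and from $3/\ell<2$ otherwise.

Since $M$ is a diagonal matrix plus a matrix of rank one,

$$\det(\lambda-M)=\left[1-G(\lambda)\right]\prod_g(\lambda-n_gb_g),\qquad G(\lambda)=\sum_g\frac{n_g}{\lambda-n_gb_g}.\tag{26}$$

For $\operatorname{Re}\lambda\ge0$ and $b_g$ close to $b$, the angle between $\lambda$ and $-b_g$ is bounded away from $\pi$. Hence

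$$|\lambda-n_gb_g|\ge c(|\lambda|+n_g),\qquad\operatorname{Re}\frac{n_g}{\lambda-n_gb_g}>0.\tag{27}$$

*The large loops.* First replace every $b_g$ by $b$ and allow positive real sizes $\mu_1,\dots,\mu_j$. The resulting matrix has determinant $b^{j-1}(b+j)\mu_1\cdots\mu_j$. For $j=1$ it is stable, since $\operatorname{Re}\nu<0$.

We add loops one at a time, following the stabilization argument of Fisher and Fuller [15]. Suppose that the matrix for $j-1$ loops is stable, and let $\mu_j\to0$. Then $j-1$ eigenvalues converge to the previous ones. The ratio of the determinants shows that the last eigenvalue is

$$\mu_j\left[\frac{b(b+j)}{b+j-1}+o(1)\right]=\mu_j\left[\nu-\frac{j-1}{b+j-1}+o(1)\right].\tag{28}$$

For $j=2$ the bracket tends to $\nu-1/\nu$. Its real part is $(1-|\nu|^{-2})\operatorname{Re}\nu$, which is negative by (21). For $j\ge3$ the real part is negative because $\operatorname{Re}(b+j-1)>0$ by (25). Thus for every $j$ there are distinct sizes that make the matrix stable.

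This procedure alone produces rapidly decreasing sizes, and hence few loops. We stop it at an integer

$$j_0>\frac{|b|^2}{|\operatorname{Re}b|}\tag{29}$$

and normalize the sizes so that $\sum_{g\le j_0}\mu_g=1$. For the value (22) the right-hand side is about $2.15$, so three loops suffice.

The function $G_0(\lambda)=\sum_{g\le j_0}\mu_g/(\lambda-\mu_gb)$ has two properties in the half-plane $\operatorname{Re}\lambda\ge0$. First, $|1-G_0|$ is bounded below, because the matrix is stable and $G_0$ vanishes at infinity. Second,

$$\operatorname{Re}G_0(0)=\frac{j_0|\operatorname{Re}b|}{|b|^2}>1.\tag{30}$$

Consequently $\operatorname{Re}G_0>1$ on some closed half-disk $|\lambda|\le\lambda_0$.

*The small loops.* We claim that there is a $\delta>0$ such that $M$ is stable, for any number of groups, whenever

$$\left|\frac{n_g}N-\mu_g\right|\le\delta\quad(g\le j_0),\qquad\sum_{g>j_0}n_g\le\delta N,\qquad|b_g-b|\le\delta\quad(\text{all }g).\tag{31}$$

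Split $G(N\lambda)=G_1(\lambda)+G_2(\lambda)$ into the terms with $g\le j_0$ and those with $g>j_0$. As $\delta\to0$, $G_1$ converges to $G_0$ uniformly on $\operatorname{Re}\lambda\ge0$.

For $|\lambda|\le\lambda_0$ and small $\delta$ we then have $\operatorname{Re}G_1>1$, while $\operatorname{Re}G_2\ge0$ by (27). For $|\lambda|\ge\lambda_0$, the quantity $|1-G_1|$ is bounded below, while $|G_2|\le C\delta/\lambda_0$ by (27). In both regions $G\ne1$, and (26) proves the claim.

Inequality (30) has a simple interpretation. A slowly varying mean field produced by the small loops deforms the large ones. Their response multiplies that field by $1/(1-G_0(0))$, which has negative real part. The large loops thus overscreen the field, and the attraction among the small loops becomes an effective repulsion.

*The higher modes.* Let $|h|\le1$. For large $n_g$ we have $B>0$, $k_g<n_g/2$, and $|b_g-b|\le\delta$. It remains to check (17), and by symmetry we may take $2\le q\le n_g/2$. With $\Sigma_j=\Delta_g\sum_{p=1}^{k_g}\cos(jp\Delta_g)$,

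$$\frac{\Delta_g}{\alpha}\Lambda_{g,q}=\frac12\left(\Sigma_{q+1}+\Sigma_{q-1}\right)-\Sigma_1+O(1/n_g).\tag{32}$$

For fixed $j$, $\Sigma_j\to\sin(j\ell)/j$ as $n_g\to\infty$. Summing the geometric series gives $|\Sigma_j|\le C/j$ for $1\le j\le n_g/2+1$.

Since $\Sigma_1\to\sin\ell>0$, expression (32) is negative for large $n_g$ and all $q$ above some fixed $q_0$. For each of the finitely many remaining $q$ its limit is negative, because $|\sin j\ell|<j\sin\ell$ for $j\ge2$. Hence all higher modes decay once $n_g\ge L$, for a suitable constant integer $L$.

*The sizes.* Equation (16) gives

$$N\left(\Omega_g-\omega^{(g)}\right)=\frac{\alpha(1-\cos\ell)}{2\pi}\,n_g+O(1).$$

After increasing $L$, groups of identical oscillators whose sizes differ by at least $L$ therefore have different frequencies.

Take small groups of sizes $L,2L,\dots,m'L$ with $m'=\lfloor\sqrt{\delta N/(2L)}\rfloor$. Together they contain at most $\delta N/2$ oscillators. Divide the rest among the large groups in the proportions $\mu_g$, up to rounding. For large $N$, condition (31) holds and all frequencies are distinct. This gives order $\sqrt N$ loops.

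Alternatively, take $\lfloor\delta N/(2L)\rfloor$ small groups, all of size $L$. The matrix $M$ is again stable. Arbitrarily small changes in the $\omega^{(g)}$ make the $\Omega_g$ distinct and keep the matrix in (18) stable. This gives order $N$ loops and completes the proof of Result 3(a).

The result for identical oscillators extends to arbitrary natural frequencies at strong coupling. Multiply $\hat K$ and $\alpha$ by a factor $s$. After rescaling time and weights, this is equivalent to replacing $\omega_i$ by $\omega_i/s$ and $\tau$ by $s\tau$. Result 2 is uniform in $\tau\ge\tau_0$ and tolerates small changes in the frequencies. Thus, for fixed and sufficiently narrow windows, the attractor with order $\sqrt N$ loops exists for any given $\omega_i$ and $\tau$ and for all large $s$. In this regime, increasing the coupling at fixed $\alpha/\hat K$ does not enforce phase-locking.

### B. Multiplicity of Attractors

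Finally we return to the range $\alpha\ge\hat K$ emphasized in [7]. For $\psi=0$, Result 1 shows that several loops then require $1+\rho>N/2$. When $\rho$ is sufficiently large, all arrangements of loops with at least five members become attractors simultaneously.

**Result 4.** *Let $\alpha\ge\hat K$ and $\psi=0$. For almost all natural frequencies satisfying*

$$\hat K/N>\max(21,N/4)\,(\omega_{\max}-\omega_{\min}),\tag{33}$$

*there is a $\rho_0$ with the following property. For each $\rho\ge\rho_0$ and all sufficiently small $\epsilon$, every permutation of the oscillators whose cycles have length at least 5 is the dominant wiring of an attractor. Its cycles are the firing sequences.*

To prove this, first set $\kappa=0$ in the frozen network. It then decomposes into unidirectional rings of the type studied in [3]. A ring $Z$ rotates rigidly with frequency $\Omega_Z$ if its phase gaps satisfy

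$$d_i=\arcsin\frac{N(\Omega_Z-\omega_i)}{\hat K},\qquad\sum_{i\in Z}d_i=2\pi.\tag{34}$$

The sum increases with $\Omega_Z$. At $\Omega_Z=\omega_{\max}$ it is below $2\pi$, by (33) and $\arcsin y\le\pi y/2$. At $\Omega_Z=\omega_{\min}+\hat K/N$ it exceeds $5\arcsin(20/21)>2\pi$. There is therefore a unique solution between these values, and all its gaps lie in $(0,\pi/2)$.

The Jacobian is the generator of an irreducible Markov chain, so the ring is exponentially stable up to a common phase shift. Raising all natural frequencies in $Z$ by the same amount raises $\Omega_Z$ by that amount and leaves disjoint rings unchanged. Outside a set of frequencies of measure zero, disjoint rings thus have different frequencies.

Each admissible permutation therefore gives an asymptotically stable torus satisfying conditions 1–3 of Result 2. For large $\rho$, the weight $\kappa=\alpha/(1+\rho)$ is small and $k=1$. A sufficiently long time step of the frozen flow still maps a small closed neighborhood of the torus into its interior. That neighborhood then contains a compact, asymptotically stable set, on which conditions 1–3 persist. Applying Result 2 to each of the finitely many permutations completes the proof.

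The number of permutations without cycles shorter than 5 is $(e^{-25/12}+o(1))N!$ [16]. This exceeds the number $(N-1)!$ of all single firing sequences by a factor of about $N/8$.

## V. Conclusion

We have studied how many firing sequences can run simultaneously in an oscillator network with STDP, conserved input, and narrow plasticity windows. Within the class (L1)–(L3), each passing oscillator claims an input weight $\kappa$, and a loop must be built from the remainder. This gives the threshold (8), which is sharp for $m\le N/5$. The large-network simulations of [7] have $\hat K$ far below $\hat K_2$, which is consistent with their not finding loops that run at different frequencies.

Near $\hat K=N\kappa$ the restriction to one or two loops can disappear altogether, even for identical oscillators. The mechanism differs from that in adaptive networks whose clusters nearly decouple [9,10]. Here the weights between loops stay finite, and a few large loops reverse their effect. For $\tau_d>\tau_p$ and an abrupt rule, this supports unboundedly many evenly spaced loops only for window ratios near 2.

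Several questions remain open. Our attractors are local, and we have not estimated how often random initial conditions reach them. The required window width depends on $N$, and the constant $c$ in Result 3 has not been optimized. Result 1(a) does not cover states with nearly coincident phases or grazing passages. Result 3(b) concerns the linear stability of evenly spaced loops with the weights at their limiting values. Finally, the cancellation between loops uses the sinusoidal interaction at all phase differences, so the range (23) is specific to the Kuramoto model.

## Appendix A: From the Frozen to the Adaptive Network

We prove Result 2. We first control the weights, assuming that the phases stay near $\mathcal A$, and then show that they do.

*The weights.* Suppose that (L1), (L2), and conditions 1 and 2 hold on $[0,T)$, and let $\epsilon$ be so small that $\psi<\eta$. Fix an oscillator $i$ and label the other members of its group by their position $p$ ahead of it. In (6) take $J=\{k\}$.

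Put $w_j=K^*_{ij}/\hat K$, $R^*=1/w_k$, and $\sigma=\sum_{p>k}r_p$. Let $\mathcal F$ consist of the positions $p<k$ and all oscillators in other groups. Then

$$\sum_{j\in\mathcal F}w_j=1-w_k,\qquad aR^*\ge1,\qquad\gamma=(aR-1)P_k.$$

The ordering of the phases gives

$$Q_p=P_p\ge e^{\eta/\epsilon}P_k\quad(p<k),\qquad P_p\le e^{-\eta/\epsilon}P_k\quad(p>k).\tag{A1}$$

We work up to the first time at which $R=2R^*$ and will show that this time is never reached.

For $j\in\mathcal F$ define $\tilde r_j$ by $\tau\dot{\tilde r}_j=Q_j(w_jR-\tilde r_j)$ and $\tilde r_j(0)=r_j(0)$. Then $|r_j-\tilde r_j|\le C\epsilon$. For members of other groups this is (10). For $p<k$ it follows from (6), because $w_p=a$ and $|\gamma r_p|\le Ce^{-\eta/\epsilon}Q_p$.

In terms of $u_j=\tilde r_j/w_j-R^*$, Eqs. (6) and (A1) give

$$\tau\dot u_j=Q_j\,(R-R^*-u_j),\tag{A2}$$

$$R-R^*=\sum_{j\in\mathcal F}w_ju_j+\sigma+O(\epsilon),\tag{A3}$$

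$$\tau\dot\sigma\le P_k\left[Ce^{-\eta/\epsilon}-a(R-R^*)\sigma\right].\tag{A4}$$

By (A2), each $u_j$ is a weighted average of its initial value and earlier values of $R-R^*$.

Suppose that initially $|u_j|<\zeta$ and $\sigma<\zeta$, where $\zeta<1/3$, and take $\epsilon$ sufficiently small compared with $\zeta$. Three bounds follow in turn.

1. As long as all $u_j\ge-\zeta$, Eq. (A3) gives $R-R^*\ge-(1-w_k)\zeta-C\epsilon>-\zeta$. Hence no $u_j$ reaches $-\zeta$.
2. It follows that $R-R^*\ge\sigma-\zeta$. By (A4), $\sigma$ cannot increase while $\sigma\ge2\zeta$. Hence $\sigma\le2\zeta$.
3. As long as all $u_j\le3\zeta/w_k$, Eq. (A3) gives $R-R^*\le3\zeta/w_k-\zeta+C\epsilon<3\zeta/w_k$. Hence no $u_j$ reaches $3\zeta/w_k$.

In particular $R<(1+3\zeta)R^*<2R^*$, so these bounds hold on all of $[0,T)$. Since $K_{ij}=\hat Kr_j/R$, we obtain

$$|K-K^*|\le C\zeta\quad\text{on }[0,T).\tag{A5}$$

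If $T=\infty$, the time integrals of $P_k$ and of all $Q_j$ with $j\in\mathcal F$ diverge. Let $\underline u=\min_j\liminf u_j$ and $\bar u=\max_j\limsup u_j$, both taken as zero if $\mathcal F$ is empty.

Equations (A2) and (A3) give $\underline u\ge(1-w_k)\underline u-C\epsilon$, so $\underline u\ge-C\epsilon$. At late times, therefore, $R-R^*\ge\sigma-C\epsilon$, and (A4) gives $\limsup\sigma\le C\epsilon$. Finally $\bar u\le(1-w_k)\bar u+C\epsilon$, so $\bar u\le C\epsilon$. This proves the first inequality in (15).

*The phases.* Equation (1) is the frozen network with an additional forcing. Its size is at most $C|K-K^*|$ plus the change in the natural frequencies.

Choose a compact neighborhood $V$ of $\mathcal A$, inside its basin of attraction, on which conditions 1–3 hold. For small forcing, the relative velocities of different groups are bounded away from zero in $V$. There is thus an $\eta>0$ such that (L1) and (L2) hold for as long as $\theta$ stays in $V$ and the forcing stays small.

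Choose $d>0$ such that frozen orbits starting within distance $d$ of $\mathcal A$ remain in a compact subset of the interior of $V$. Choose $T_0$ such that they are all within $d/2$ of $\mathcal A$ at time $T_0$. We apply Gronwall's inequality on successive intervals of length $T_0$. It yields a $\zeta_0>0$ such that orbits starting within $d$ remain in the interior of $V$ under any forcing bounded by $\zeta_0$.

Let $U$ consist of phases within distance $d$ of $\mathcal A$ and weights satisfying the initial bounds above. Take $\zeta$ and then $\epsilon_0$ so small that (A5) bounds the forcing by $\zeta_0/2$. Up to the first time at which the forcing reaches $\zeta_0$, the phases stay in $V$ and (A5) applies. That time therefore never occurs. Thus (L1) and (L2) hold forever, and (A5) gives (L3) after a possible reduction of $\eta$.

Lastly, choose $T_1$ such that the frozen flow carries all of $V$ to within $\delta/2$ of $\mathcal A$ in time $T_1$. At late times the forcing is $O(\epsilon_0)$. For small $\epsilon_0$, comparison with the frozen flow on $[t-T_1,t]$ gives the second inequality in (15).

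## Appendix B: Necessity of the Conditions on the Window Ratio

We prove Result 3(b). Suppose that identical oscillators have a sequence of linearly stable regular states with $m\to\infty$. We will show that

$$\operatorname{Re}\nu\le0,\qquad(|\nu|^2-1)\operatorname{Re}\nu\le0.\tag{B1}$$

Order the sizes as $n_1\ge\dots\ge n_m$ and put $S=N-n_1\ge(m-1)n_m$. For the smallest group, regularity gives $0<(n_m+h)\kappa<\alpha n_m/2$. Hence $|h|\le Cn_m$, and (24) becomes

$$n_g|b_g-b|\le Cn_m=o(S).\tag{B2}$$

Let $M^0$ and $G^0$ be obtained from $M$ and $G$ by replacing every $b_g$ by $b$. Define $F(u)=(S/N)\det(I-uM/S)$, and define $F^0$ in the same way from $M^0$. If $e_j$ denotes the $j$-th elementary symmetric function of the sizes, expansion in principal minors gives

$$F^0(u)=\frac SN\sum_{j\ge0}b^{j-1}(b+j)\,e_j\left(-\frac uS\right)^j.$$

For $j\ge1$ we have $e_j\le NS^{j-1}/(j-1)!$. Also $e_2=\frac12\sum_gn_g(N-n_g)\ge NS/2$. Along a subsequence, $F^0$ therefore converges locally uniformly to an entire function

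$$F^\infty(u)=c_0-\nu u+c_2(\nu^2-1)u^2+\cdots,\qquad c_0=\lim S/N,\quad c_2\ge\tfrac12.\tag{B3}$$

If all zeros of a polynomial $a_0+a_1u+a_2u^2+\cdots$ have negative real part, then

$$\operatorname{Re}(a_1\bar a_0)\ge0,\qquad\operatorname{Re}(a_2\bar a_1)\ge0.\tag{B4}$$

The first inequality follows from the logarithmic derivative at zero. The second follows by applying the first to the derivative, using the Gauss–Lucas theorem. We show that (B4) also holds for $F^\infty$. After passing to a further subsequence there are two cases.

*Case 1: $mn_m/S\to0$.* The coefficients of $u$ and $u^2$ in $F$ are

$$-\frac1N\sum_gn_g\nu_g\qquad\text{and}\qquad\frac1{NS}\sum_{g<g'}n_gn_{g'}(\nu_g\nu_{g'}-1).$$

By (B2) they differ from those of $F^0$ by $O(mn_m/S)$. Since $M$ is stable, $F$ satisfies (B4). Hence so does $F^\infty$.

*Case 2: $mn_m\ge cS$.* For $\operatorname{Re}\lambda\ge0$, all the numbers $\lambda-n_gb$ lie in the sector spanned by $\lambda$ and $-b$. Its opening is bounded away from $\pi$, so

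$$|G^0(\lambda)|\ge c\sum_g\frac{n_g}{|\lambda|+n_g}\ge\frac{c\,mn_m}{|\lambda|+n_m}.$$

There is thus a $c'>0$ such that, for large $m$,

$$|G^0(S\lambda)|\ge2\qquad\text{for }\operatorname{Re}\lambda\ge0,\ |\lambda|\le c'.\tag{B5}$$

On compact subsets of $\operatorname{Re}\lambda>0$, the functions $G^0(S\lambda)$ are uniformly bounded by (27). Along a subsequence they converge to an analytic function $G^\infty$, which is not identically 1 by (B5). On the same sets, (27) and (B2) give

$$|G(S\lambda)-G^0(S\lambda)|\le Cn_m\sum_g\frac{n_g}{(S+n_g)^2}\le\frac{Cn_m}{S}\to0.$$

Stability of $M$ implies $G(S\lambda)\ne1$ there. By Hurwitz's theorem, $G^\infty\ne1$ throughout $\operatorname{Re}\lambda>0$.

Fix $\xi>0$. The set where $\operatorname{Re}(1/\lambda)\ge\xi$ and $|\lambda|\ge c'$ is a compact subset of that half-plane. For large $m$ it therefore contains no eigenvalue of $M^0/S$. Together with (B5), this shows that $F^0$ has no zero with $\operatorname{Re}u\ge\xi$. Hence the polynomial $F^0(u+\xi)$ satisfies (B4). Letting $m\to\infty$ and then $\xi\to0$ gives (B4) for $F^\infty$.

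By (B3), the second inequality in (B4) is the second inequality in (B1). If $c_0>0$, the first inequality in (B4) gives $\operatorname{Re}\nu\le0$. If $c_0=0$, then (B2) gives $\operatorname{tr}M/N=\nu+O(S/N)\to\nu$, and stability again yields $\operatorname{Re}\nu\le0$. This proves (B1).

If $\operatorname{Re}\nu<0$, then (B1) gives $|\nu|\ge1$. It remains to consider $\operatorname{Re}\nu=0$. The function

$$\ell\operatorname{Re}\nu=2\int_0^\ell\cos y\,(\cos y-1)\,dy$$

decreases up to $\ell=\pi/2$, increases afterwards, and is still negative at $\ell=2\pi/3$ by (22). Any zero in $(0,\pi)$ therefore has $\ell>2\pi/3$, and there

$$\ell=2\sin\ell-\tfrac12\sin2\ell\le\sqrt3+\tfrac12<\tfrac94\le(1-\cos\ell)^2.$$

Hence $\operatorname{Im}\nu>1$ at such a zero. In all cases an unbounded number of loops requires $\operatorname{Re}\nu\le0$ and $|\nu|\ge1$, which proves Result 3(b).
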